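# THE METHOD OF MULTIPLIERS FOR STRICTLY MONOTONE EQUILIBRIUM PROBLEMS: FINITELY VERSUS INFINITELY MANY FUNCTIONAL CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The classical augmented Lagrangian method is studied for continuous monotone equilibrium problems with a convex functional constraint $g(x)\in K$, where $K$ is a closed convex cone in a Hilbert space $Z$. No constraint qualification is imposed, and Lagrange multipliers need not exist. Suppose that the problem is solvable and is either strictly monotone on a boundedly compact set or uniformly monotone on bounded subsets of a reflexive space. If $\dim Z<\infty$, the iterates converge in norm to the solution and form a generalized Levitin-Polyak approximating sequence, provided that the penalty parameters are bounded away from zero and the errors are summable. If $\dim Z=\infty$, this is false. We construct a Levitin-Polyak well-posed, strictly monotone affine variational inequality on a compact set for which the exact method has a continuum of cluster points, for every starting multiplier and all penalty parameters bounded above and away from zero.

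## 1. INTRODUCTION

Well-posedness converts approximate solutions into convergent sequences. Levitin and Polyak [9] allowed these sequences to be slightly infeasible. Huang and Yang [5] measured infeasibility by the residual $d(g(x),K)$ of a functional constraint. Their notion was carried over to equilibrium problems by Long, Huang and Teo [10], and to vector quasi-equilibrium problems by Peng, Wang and Wu [11]. The motivation given in [11] is that penalty and augmented Lagrangian methods control this residual. That leaves a basic question: does the augmented Lagrangian method of Hestenes [4] and Powell [12] actually converge on well-posed problems?

Rockafellar [13] identified the multiplier update with the proximal point algorithm. The resulting convergence theory, including its versions for variational inequalities [6], rests on the existence of a Lagrange multiplier. Well-posedness does not supply one, as is seen by minimizing $x+x^2$ subject to $x^2\le0$. Kanzow and Steck [7] dispense with constraint qualifications for variational inequalities, but they use a modified method with safeguarded multipliers and adaptively increased penalties. For the unmodified method, the closest result known to us is due to Andrews, Carpentier and Taylor [1]. They prove convergence without multipliers for convex minimization by working with the dual objective function. For splitting methods in convex minimization, Ryu, Liu and Yin [14] obtain convergence of the objective values in the mean and along a subsequence under strong duality. A general equilibrium problem has no objective function to which these arguments could be applied.

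In this paper we answer the question for continuous strictly monotone problems with convex conic constraints on compact sets. When feasible, these problems are well-posed in all four senses of [11]. The method converges on all of them if and only if the constraint space is finite dimensional (Theorem 4.2). The positive half (Theorem 3.1) also covers unbounded sets in finite dimensions and uniformly monotone problems in reflexive spaces, whenever a solution exists. Its proof shows that an excursion away from the solution would produce arbitrarily many averages of the residuals with pairwise negative inner products. The negative half (Theorem 4.1) needs only an affine operator and a linear equality constraint.

## 2. PRELIMINARIES

Let $X$ be a reflexive real Banach space and $X_1\subset X$ a nonempty closed convex set. Let $Z$ be a real Hilbert space, $K\subset Z$ a closed convex cone, and $\Pi$ the projection onto $K^\circ=\{\lambda:\langle\lambda,u\rangle\le0,\ \forall u\in K\}$. We always assume the following.

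* The mapping $g:X_1\to Z$ is continuous, and $g((1-t)x+ty)-(1-t)g(x)-tg(y)\in K$ for $x,y\in X_1$ and $t\in[0,1]$.
* The function $f:X_1\times X_1\to\mathbb R$ is continuous, $f(x,x)=0$, $f(x,\cdot)$ is convex, and $f$ is *monotone*:
$$\sigma(x,y):=-f(x,y)-f(y,x)\ge0 .$$

We call $f$ *strictly monotone* if $\sigma(x,y)>0$ for $x\ne y$. The residual $d_K(x):=d(g(x),K)$ is convex and continuous. Put $X_0=\{x\in X_1:g(x)\in K\}$. The problem is to find $x^*\in X_0$ such that
$$f(x^*,y)\ge0,\quad\forall y\in X_0.\tag{EP}$$
Variational inequalities correspond to $f(x,y)=\langle F(x),y-x\rangle$. Finitely many affine equations and convex inequalities correspond to $K=\{0\}\times(-\mathbb R^{l}_+)\subset\mathbb R^m$.

**Definition 2.1** ([10, 11]). A sequence $\{x_n\}\subset X_1$ is a *generalized Levitin-Polyak (LP) approximating sequence* if there are $\delta_n\to0$ with $d_K(x_n)\le\delta_n$ and $f(x_n,y)\ge-\delta_n$ for all $y\in X_0$. (EP) is *generalized LP well-posed* if it is solvable and every such sequence has a subsequence converging to a solution. *LP well-posedness* is defined with $d(x_n,X_0)$ in place of $d_K(x_n)$.

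**Remark 2.1.** (EP) is the problem (VQEP) of [11] with $Y=\mathbb R$, $C(x)=\mathbb R_+$, $e(x)=1$ and $S(x)=X_0\cup\{x\}$. Types I and II of [11] coincide here, because $f(x,x)=0$. If $X_1$ is compact and (EP) is solvable, all four types of well-posedness follow by continuity.

We use two elementary facts. If $x^*$ solves (EP), reflexivity and weak lower semicontinuity give
$$\liminf f(x^*,z_n)\ge0\quad\text{whenever }\{z_n\}\subset X_1\text{ is bounded and }d_K(z_n)\to0.\tag{2.1}$$
If $z=(1-t)x+ty$ with $0<t<1$, then $0\le(1-t)f(z,x)+tf(z,y)$. Hence
$$f(z,x)\ge\frac{t}{1-t}\,f(y,z).\tag{2.2}$$

**Definition 2.2.** (EP) satisfies *condition* (SM) if it has a solution $x^*$ with the following property. If $y_n\to x^*$ in $X_1$, $\{z_n\}\subset X_1$ is bounded, $d_K(z_n)\to0$ and $\sigma(y_n,z_n)\to0$, then $z_n\to x^*$.

**Remark 2.2.** Let $x^*$ be a solution. Then (SM) holds in each of the following cases.

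(i) Closed bounded subsets of $X_1$ are compact, and $\sigma(x^*,z)>0$ for $z\in X_0\setminus\{x^*\}$. This includes every solvable strictly monotone problem in finite dimensions.

(ii) $f$ is uniformly monotone on bounded sets, that is, $\sigma(y_n,z_n)\to0$ implies $y_n-z_n\to0$ for bounded sequences.

Condition (SM) makes the solution unique. By (2.1), it implies generalized LP well-posedness when $X_1$ is bounded.

**Definition 2.3.** Let $\lambda_0\in Z$, $\rho_k\ge\rho>0$, and $\varepsilon_k\ge0$ with $\sum\varepsilon_k<\infty$. An *ALM sequence* is a sequence $(x_k,\lambda_k)\in X_1\times Z$, $k\ge1$, such that
$$\lambda_k=\Pi(\lambda_{k-1}+\rho_kg(x_k)),\qquad f(x_k,y)+\langle\lambda_k,g(y)-g(x_k)\rangle\ge-\varepsilon_k,\quad\forall y\in X_1.\tag{2.3}$$
It is *exact* if all $\varepsilon_k$ vanish.

This is the classical augmented Lagrangian method, with its subproblem written in first-order form.

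**Proposition 2.1.** *Under* (SM), *an exact ALM sequence exists for every choice of $\lambda_0$ and $\{\rho_k\}$.*

*Proof.* Given $\lambda_{k-1}$, put $Q(u)=d(\lambda_{k-1}+\rho_ku,K)^2/(2\rho_k)$ and $P=Q\circ g$. Then $P$ is convex and continuous, and $\nabla Q(u)=\Pi(\lambda_{k-1}+\rho_ku)$.

A bifunction with the properties imposed on $f$ has an equilibrium point on every nonempty closed bounded convex subset of $X_1$ [2]. For $R\ge2$, let $x_R$ be such a point for $f(x,y)+P(y)-P(x)$ on $\{x\in X_1:\|x-x^*\|\le R\}$.

Suppose that $\|x_R-x^*\|=R$ for all $R$, and put $z_R=x^*+(x_R-x^*)/R$. Convexity of $P$ and (2.2) give
$$\frac{P(x_R)-P(x^*)}R\le f(z_R,x^*)=-f(x^*,z_R)-\sigma(x^*,z_R).$$
The right side is bounded above, so $P(x_R)=O(R)$. Hence $d_K(z_R)\le d_K(x_R)/R\to0$. Since $P\ge0$, the same inequality and (2.1) give $\sigma(x^*,z_R)\to0$. This contradicts (SM).

Thus some $x=x_R$ satisfies $\|x-x^*\|<R$. For $y\in X_1$ and small $t>0$, testing with $x+t(y-x)$ yields
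$$tf(x,y)+Q\big(g(x)+t(g(y)-g(x))\big)-Q(g(x))\ge0 .$$
Divide by $t$ and let $t\to0$. ∎

## 3. CONVERGENCE WITH FINITELY MANY FUNCTIONAL CONSTRAINTS

In this section (SM) holds and an ALM sequence is fixed. The dimension of $Z$ is arbitrary unless stated otherwise. Put $x_0=x^*$, $v_0=0$, $\varepsilon_0=0$, and $v_k=(\lambda_k-\lambda_{k-1})/\rho_k$ for $k\ge1$. For $k,l\ge0$ define
$$p_k=\langle\lambda_k,v_k\rangle,\qquad c_{kl}=\langle\lambda_k,v_k-v_l\rangle,\qquad D_{kl}=-c_{kl}-c_{lk}=-\langle\lambda_k-\lambda_l,v_k-v_l\rangle .$$

Moreau's decomposition gives $g(x_k)-v_k\in K$ and $p_k=\langle\lambda_k,g(x_k)\rangle$ for $k\ge1$. Let $z=(1-t)x_k+tx_l$ with $t\in[0,1]$. Then $g(z)-(1-t)v_k-tv_l\in K$, so $d_K(z)\le(1-t)\|v_k\|+t\|v_l\|$. Moreover, (2.3) and (2.2) give
$$f(x_k,z)\ge tc_{kl}-\varepsilon_k\qquad(k\ge1),\tag{3.1}$$
$$f(z,x_k)\ge tc_{lk}-\varepsilon_l\qquad(l\ge1,\ 0<t\le\tfrac12).\tag{3.2}$$
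Put $\eta_k=\max\{0,\langle\lambda_k-\lambda_0,v_k\rangle\}$. By (3.1) with $t=1$,
$$D_{kl}\ge-\varepsilon_k-\varepsilon_l\quad(k,l\ge1),\qquad D_{k0}\ge-\eta_k.\tag{3.3}$$
Taking $l=k-1\ge1$, we obtain
$$\|v_k\|^2+\|v_k-v_{k-1}\|^2\le\|v_{k-1}\|^2+2(\varepsilon_k+\varepsilon_{k-1})/\rho .$$
Therefore $\{v_k\}$ is bounded and $v_k-v_{k-1}\to0$.

We now average the past on every time scale $h>0$. Put $\theta_n=\rho_n/(h+\rho_n)$. For any sequence $a=\{a_k\}_{k\ge0}$ define
$$E_0^ha=a_0,\qquad E_n^ha=(1-\theta_n)E^h_{n-1}a+\theta_na_n .$$
Thus $E_n^ha=\sum_{k=0}^n\pi_n^h(k)a_k$ for a probability vector $\pi^h_n$. This average is continuous in $h$. It tends to $a_n$ as $h\to0$ and to $a_0$ as $h\to\infty$. For $1\le k<n$,
$$\pi_n^h(k)=\theta_k\prod_{j=k+1}^n(1+\rho_j/h)^{-1}\le\frac{\rho_k}{(n-k)\rho}.\tag{3.4}$$
In particular, if $a_0=0$ and $a_k\to0$, then $E_n^ha\to0$ uniformly in $h$. Set
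$$w_n^h=E_n^hv,\qquad A_n^h=\sum_k\pi_n^h(k)\langle\lambda_n-\lambda_k,v_k\rangle .$$
Since $(1-\theta_n)\rho_n=h\theta_n$, the recursion gives
$$\lambda_n-E_n^h\lambda=hw_n^h,\qquad A_n^h=(1-\theta_n)A_{n-1}^h+\theta_nh\langle v_n,w^h_{n-1}\rangle.\tag{3.5}$$
Expanding the inner products, we obtain for all $h,H>0$
$$\sum_{k,l}\pi_n^H(k)\pi_n^h(l)\,c_{kl}=E_n^Hp-E_n^hp-A_n^h+H\langle w_n^H,w_n^h\rangle,\tag{3.6}$$
$$\sum_{k,l}\pi_n^H(k)\pi_n^h(l)\,D_{kl}=A_n^H+A_n^h-(H+h)\langle w_n^H,w_n^h\rangle.\tag{3.7}$$

**Lemma 3.1.** *We have $v_k\to0$, $\limsup p_k\le0$, $\eta_k\to0$, and*
$$\limsup_{n\to\infty}\ \sup_{h>0}A_n^h\le0.\tag{3.8}$$

*Proof.* First we estimate $A_n^h$. Suppress $h$, and write $q_n=\pi_n(0)$ and $\beta=\langle v_n,w_{n-1}\rangle$. By (3.3) and (3.7) with $H=h$,
$$h\|w_{n-1}\|^2\le A_{n-1}+E_{n-1}\varepsilon+q_{n-1}E_{n-1}\eta.\tag{3.9}$$
Averaging the lower bounds for $D_{nk}$ with respect to $\pi_{n-1}$ gives
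$$h\beta+\rho_n(\|v_n\|^2-\beta)\le A_{n-1}+\varepsilon_n+E_{n-1}\varepsilon+q_{n-1}\eta_n.$$
If $\beta\le\|v_n\|^2$, this bounds $h\beta$. Otherwise $\|v_n\|<\|w_{n-1}\|$, so $\beta\le\|w_{n-1}\|^2$ and (3.9) bounds $h\beta$. Put $\eta_n'=\eta_n+\sup_hE^h_{n-1}\eta$. In both cases (3.5) yields
$$A_n\le A_{n-1}+\theta_n(\varepsilon_n+E_{n-1}\varepsilon+q_{n-1}\eta_n').$$
Since $\sum_{j\le n}\theta_j(\varepsilon_j-E_{j-1}\varepsilon)=E_n\varepsilon\ge0$, it follows that
$$A_n^h\le2\sum_{j\ge1}\theta_j\varepsilon_j+\sum_{j\ge1}\theta_jq_{j-1}\eta'_j.\tag{3.10}$$
Here $\sum_j\theta_jq_{j-1}=\sum_j(q_{j-1}-q_j)\le1$.

Second, the set $\{x_k:p_k\ge0\}$ is bounded. Otherwise $R_k=\|x_k-x^*\|\to\infty$ along a sequence of such indices. The points $z_k=x^*+(x_k-x^*)/R_k$ satisfy $d_K(z_k)\to0$, and $f(z_k,x^*)\ge-\varepsilon_k$ by (3.2). Then (2.1) gives $\sigma(x^*,z_k)\to0$, contrary to (SM).

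By (3.1), $p_k\le-f(x^*,x_k)+\varepsilon_k$. Hence $\{p_k\}$ is bounded above and $\{\eta_k\}$ is bounded. By (3.9) and (3.10), $h\|w_n^h\|^2\le C$ with $C$ independent of $n$ and $h$. For fixed $h$,
$$\|w_n^h-v_n\|\le\frac h{h+\rho}\big(\|w_{n-1}^h-v_{n-1}\|+\|v_n-v_{n-1}\|\big),$$
so $w_n^h-v_n\to0$. Thus $\limsup\|v_n\|^2\le C/h$ for every $h$, and $v_n\to0$. Applying (2.1) along the indices with $p_k\ge0$, we get $\limsup p_k\le0$. Consequently $\eta_k\to0$ and $\eta_k'\to0$.

Finally, each $\theta_j$ tends to $0$ as $h\to\infty$. Hence the right side of (3.10) tends to $0$ as $h\to\infty$. For $h\le H$, (3.5) gives
$$A_n^h\le H\Big(\sup_k\|v_k\|\Big)\sum_k\pi_n^h(k)\|v_k\|,$$
which tends to $0$ uniformly in $h\le H$ as $n\to\infty$. This proves (3.8). ∎

Put $a_k=\min\{1,\|x_k-x^*\|\}$, so that $a_0=0$.

**Lemma 3.2.** *For each $r>0$ there are $s=s(r)>0$ and $N$ such that $D_{kl}\ge s$ whenever $k,l\notin\{1,\dots,N\}$, $a_k\le s$ and $a_l\ge r$.*

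*Proof.* Otherwise there are indices $k=k(n)$ and $l=l(n)$ outside $\{1,\dots,n\}$ with $a_k\le1/n$, $a_l\ge r$ and $D_{kl}<1/n$. Note that $l>n$. For large $n$, choose $z_n=(1-t_n)x_k+t_nx_l$ with $\|z_n-x_k\|=r/3$ and $0<t_n\le1/2$. These points are bounded, and $d_K(z_n)\to0$.

If $k\ge1$, then (3.1) and (3.2) give $\sigma(x_k,z_n)\le t_nD_{kl}+\varepsilon_k+\varepsilon_l$. If $k=0$, then (3.2) gives
$$\sigma(x_k,z_n)\le-f(x^*,z_n)+t_n\big(D_{0l}-\langle\lambda_0,v_l\rangle\big)+\varepsilon_l .$$
Using (2.1), we conclude that $\sigma(x_{k(n)},z_n)\to0$. By (SM), $z_n\to x^*$. But $\|z_n-x^*\|\to r/3$, a contradiction. ∎

**Theorem 3.1.** *Assume* (SM) *and $\dim Z<\infty$. Then every ALM sequence satisfies*
$$\|x_k-x^*\|\to0\qquad\text{and}\qquad\langle\lambda_k,g(x_k)\rangle\to0 .$$
*Moreover, $\{x_k\}$ is a generalized LP approximating sequence, with the computable tolerances $\delta_k=\|v_k\|+|p_k|+\varepsilon_k$.*

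*Proof.* Let $m=\dim Z$. We recall the classical fact that $Z$ does not contain $m+2$ vectors $w_i$ with pairwise negative inner products. Indeed, there would be numbers $b_i$, not all zero, with $\sum b_i=0$ and $\sum b_iw_i=0$. The vector $u=\sum_{b_i>0}b_iw_i=\sum_{b_j<0}|b_j|w_j$ would then satisfy $\|u\|^2<0$.

Suppose that $a_n>R_1>0$ for infinitely many $n$. Define successively
$$s_i=s(R_i/2),\qquad R_{i+1}=\tfrac12\min\{R_i,s_i\},\qquad i=1,\dots,m+1 .$$
For each of these $n$, the intermediate value theorem gives $h_1,\dots,h_{m+2}>0$ with $E_n^{h_i}a=R_i$.

Fix $i<j$. Since $0\le a_l\le1$, the set $\{l:a_l\ge R_i/2\}$ has $\pi_n^{h_i}$-mass at least $R_i/2$. Since $R_j\le s_i/2$, the set $\{k:a_k\le s_i\}$ has $\pi_n^{h_j}$-mass at least $1/2$. By (3.4), the exceptional indices in Lemma 3.2 have mass $o(1)$. By (3.3) and Lemma 3.1, the negative part of $D_{kl}$ has average $o(1)$. Both error terms are uniform in the scales. Therefore
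$$\sum_{k,l}\pi_n^{h_j}(k)\pi_n^{h_i}(l)D_{kl}\ge\frac{s_iR_i}4-o(1).$$
For large $n$, (3.7) and (3.8) now force $\langle w_n^{h_i},w_n^{h_j}\rangle<0$ for all $i<j$. This is impossible, so $x_n\to x^*$.

Next, $c_{kl}\le f(x_k,x_l)+\varepsilon_k$ for $k\ge1$, and $c_{0l}=-\langle\lambda_0,v_l\rangle$. By continuity of $f$ and (3.4), the left side of (3.6) is at most $o(1)$, uniformly in $h$ and $H$. Suppose that $p_n<-c<0$ infinitely often. For these $n$ choose $h_i$ with
$$E_n^{h_i}p=-\frac{ic}{m+2},\qquad i=1,\dots,m+2 .$$
Apply (3.6) with $H=h_i$ and $h=h_j$, where $i<j$. Together with (3.8), it again gives $m+2$ vectors with pairwise negative inner products. Hence $p_n\to0$.

Finally, $d_K(x_k)\le\|v_k\|$, and (2.3) gives $f(x_k,y)\ge p_k-\varepsilon_k$ for all $y\in X_0$. ∎

**Corollary 3.1.** *Consider the problem* (VQEP) *of* [11] *with a vector bifunction $\Phi$ vanishing on the diagonal, cones $C(x)\subset Y$, directions $e(x)$, and $S(x)=X_0\cup\{x\}$. Suppose that $\zeta\in Y^*$ is nonnegative on every $C(x)$ and $\zeta(e(x))=1$ for all $x$. If $f=\zeta\circ\Phi$ and $g$ satisfy the assumptions of Theorem 3.1, then the primal part of every ALM sequence for $f$ is a generalized type II LP approximating solution sequence of* (VQEP) *and converges to a solution of* (VQEP).

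*Proof.* The functional $\zeta$ is negative on $-\operatorname{int}C(x)$. Thus $f(x,y)\ge-\delta$ implies $\Phi(x,y)+\delta e(x)\notin-\operatorname{int}C(x)$. The additional type II requirement holds with $y_n=x_n$. ∎

## 4. DIVERGENCE WITH INFINITELY MANY FUNCTIONAL CONSTRAINTS

In this section we first construct trajectories of a continuous-time version of the method. We then show that the discrete iterates must follow them. All auxiliary Hilbert spaces are real and separable.

**Definition 4.1.** A function $T:[0,1]^2\to\mathbb R$ is a *skew kernel of size $\delta$* if
$$T(t,s)=\langle J\xi(t),\xi(s)\rangle+b(s)-b(t),$$
where $J$ is a skew-adjoint operator on a Hilbert space with $\|J\|\le1$, and $\xi$, $b$ are continuous with $\|\xi\|^2\le\delta$ and $|b|\le\delta$.

The kernel $-T$ has the same size as $T$. Taking direct sums shows that sizes add.

Let $a,w$ be continuous curves in a Hilbert space with $\|a\|\le M$ and $\|w\|\le M'$, where $M,M'>0$. Write $\Delta a=a(s)-a(t)$. Then
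$$\langle a(t),\Delta w\rangle=-\tfrac12\langle\Delta a,\Delta w\rangle+T(t,s),\quad\text{where $T$ has size }MM'.\tag{4.1}$$
To check this, take $\xi=\big(a\sqrt{M'/(2M)},\,w\sqrt{M/(2M')}\big)$, $J(\xi_1,\xi_2)=(-\xi_2,\xi_1)$ and $b=\frac12\langle a,w\rangle$.

In the next lemma, it is essential that the size of the kernel does not depend on $P$.

**Lemma 4.1.** *Let $0<\tau'<1$, $P\ge0$ and $\gamma>0$. There are $\tau\in(0,\tau'/4]$, a $C^1$ curve $\mu$ on $[0,1]$ in a Hilbert space with $\mu(0)=0$, a continuous real function $\ell$, and a skew kernel $T$ of size $80\gamma$ with the following properties. Let $\alpha$ equal $0$ on $[0,1-2\tau]$, equal $1$ on $[1-\tau,1]$, and be affine in between. Then*

(i) $\langle\mu(t),\mu'(s)-\mu'(t)\rangle+T(t,s)=\ell(t)(\alpha(s)-\alpha(t))$;

(ii) $\langle\mu(t),\mu'(t)\rangle\le\ell(t)\alpha(t)+80\gamma$;

(iii) *$\ell\ge0$ on $[0,1-\tau']$, $\ell\ge-P$ on $[0,1-2\tau]$, and $\ell=-P-\gamma\alpha$ on $[1-2\tau,1]$.*

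*Proof.* Put $t'=1-\tau'$ and $t_1=1-2\tau$. In the Euclidean plane $\mathbb C$, solve
$$z'=i(z+\sqrt\gamma)+\alpha u,\qquad z(0)=0,\qquad\text{where } u=ce^{it'/2},\ c\ge0 .$$
Let $\ell_1=\langle z,u\rangle$. For $t\le t_1$ we have $z(t)=\sqrt\gamma(e^{it}-1)$, and hence
$$\ell_1(t)=c\sqrt\gamma\,[\cos(t-t'/2)-\cos(t'/2)].$$
The bracket is nonnegative on $[0,t']$ and strictly decreasing on $[t',1]$. Choose $c$ so that $\ell_1(t_1)=-P$. Since $t_1\ge1-\tau'/2$, this $c$ stays bounded as $\tau\to0$. For small $\tau$ we therefore have $|z|\le2\sqrt\gamma$ and $|z+\sqrt\gamma|\le2\sqrt\gamma$ on $[0,1]$. Apply (4.1) to the pair $(z,i(z+\sqrt\gamma))$. It gives
$$\langle z(t),\Delta z'\rangle=\ell_1(t)\Delta\alpha+T_1(t,s),\quad\text{where $T_1$ has size }4\gamma.\tag{4.2}$$

Define $\varphi=0$ on $[0,t_1]$ and $\varphi=\ell_1+P+\gamma\alpha$ on $[t_1,1]$. Then $\ell=\ell_1-\varphi$ satisfies (iii). The derivative $\ell_1'$ is bounded independently of $\tau$. So, for small $\tau$, the Lipschitz function $\varphi$ satisfies $|\varphi|\le2\gamma$ and $|\varphi'|\le2\gamma/\tau$.

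Extend $\varphi$ and $\alpha$ by zero for $t<0$, and then to $\mathbb R$ by even reflection about $1$. Put
$$w_\pm=\frac{\varphi/\sqrt\gamma\pm\sqrt\gamma\,\alpha}{\sqrt2},\qquad W(t)=\big(w_+(t+\cdot),\,w_-(t-\cdot)\big)\in L^2(0,\infty)^2,\qquad\nu=W-W(0).$$
The functions $w_\pm$ belong to $H^1(\mathbb R)$ and are supported in an interval of length $4\tau$. Thus $\nu$ is $C^1$, $\|\nu\|\le12\sqrt{\gamma\tau}$ and $\|\nu'\|\le6\sqrt{\gamma/\tau}$. Integration over $(0,\infty)$ gives
$$\langle\Delta\nu,\Delta\nu'\rangle=-\tfrac12(\Delta w_+)^2+\tfrac12(\Delta w_-)^2=-\Delta\varphi\,\Delta\alpha .$$
Adding (4.1) for the pairs $(\nu,\nu')$ and $(\varphi,\alpha)$, we get
$$\langle\nu(t),\Delta\nu'\rangle=-\varphi(t)\Delta\alpha+T_2(t,s),\quad\text{where $T_2$ has size }74\gamma.\tag{4.3}$$
Take $\mu=(z,\nu)$ and $T=-T_1-T_2$. Then (4.2) and (4.3) give (i). Finally,
$$\langle\mu,\mu'\rangle-\ell\alpha=\langle z,i(z+\sqrt\gamma)\rangle+\langle\nu,\nu'\rangle+\varphi\alpha\le(4+72+2)\gamma,$$
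which gives (ii). ∎

On $\mathcal H=L^2(0,1)$ consider the Volterra operator
$$(Vx)(r)=\int_0^re^{r'-r}x(r')\,dr' .$$
If $y=Vx$, then $x=y'+y$ and $y(0)=0$. Hence $\langle Vx,x\rangle=\|y\|^2+y(1)^2/2>0$ for $x\ne0$. Let $\chi_c$ be the indicator function of $[0,c]$. The arc $\Gamma=\{\chi_c:0\le c\le1\}$ is compact in $\mathcal H$.

**Lemma 4.2.** *Let $N$ be a positive integer and $\delta=80/N$. There are a continuous curve $\psi:[0,1]\to\mathcal H$ of nonnegative functions, a $C^1$ curve $\mu$ in a Hilbert space with $\mu(0)=0$, and a skew kernel $T$ of size $\delta$ such that, for all $t,s\in[0,1]$,*
$$\langle\mu(t),\mu'(s)-\mu'(t)\rangle+T(t,s)+\langle V\psi(t),\psi(s)-\psi(t)\rangle\ge0,\tag{4.4}$$
$$\langle\mu(t),\mu'(t)\rangle+\langle V\psi(t),\psi(t)\rangle\le2\delta.\tag{4.5}$$
*Moreover, $d(\psi(t),\Gamma)\le N^{-1/2}$, and for each $i=1,\dots,N$ the curve $\psi$ equals $\chi_{i/N}$ on a nondegenerate subinterval of $[\frac12,1]$. Finally, $\langle\omega,\mu'\rangle\equiv\sqrt\delta$ for some unit vector $\omega$.*

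*Proof.* Put $e_i=\chi_{i/N}-\chi_{(i-1)/N}$ and $P_i=\langle V\chi_{(i-1)/N},e_i\rangle\ge0$. The number $\gamma=\langle Ve_i,e_i\rangle\in(0,N^{-2}]$ does not depend on $i$. Starting with $\tau_0=1/2$, apply Lemma 4.1 successively to $(\tau_{i-1},P_i,\gamma)$. This produces $\tau_i,\mu_i,\ell_i,T_i,\alpha_i$. Set
$$\psi=\sum_i\alpha_ie_i,\qquad\mu(t)=(\mu_1(t),\dots,\mu_N(t),\sqrt\delta\,t),\qquad T=\sum_iT_i .$$
The functions $\alpha_i$ rise from $0$ to $1$ one after another, and $\psi=\chi_{i/N}$ on $[1-\tau_i,1-\tau_i/2]$. Take for $\omega$ the last coordinate vector. It remains to prove (4.4) and (4.5).

Let $Q_i(t)=\ell_i(t)+\langle V\psi(t),e_i\rangle$. If $t\le1-\tau_{i-1}$, then $\alpha_i(t)=0$ and both terms of $Q_i(t)$ are nonnegative. If $t\ge1-\tau_{i-1}$, then $\alpha_j(t)=1$ for $j<i$. Since $\langle Ve_j,e_i\rangle=0$ for $j>i$, we then have $Q_i=\ell_i+P_i+\gamma\alpha_i$. By Lemma 4.1(iii), it follows that
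$$Q_i\ge0\quad\text{and}\quad Q_i\alpha_i=0\quad\text{on }[0,1].$$
The left side of (4.4) equals $\sum_iQ_i(t)(\alpha_i(s)-\alpha_i(t))\ge0$. The left side of (4.5) is at most $\sum_iQ_i\alpha_i+80N\gamma+\delta\le2\delta$. ∎

**Theorem 4.1.** *There are a separable Hilbert space $X\supset\mathcal H$, a compact convex set $X_1\subset X$, a continuous affine strictly monotone operator $F:X\to X$, and a bounded linear mapping $g:X\to\ell^2$ such that, for $f(x,y)=\langle F(x),y-x\rangle$ and $K=\{0\}$, the following statements hold.*

(i) (EP) *has the unique solution $0$, satisfies* (SM), *and is LP well-posed in all four senses of* [11].

(ii) *For every $\lambda_0$ and every exact ALM sequence with $0<\inf\rho_k\le\sup\rho_k<\infty$, each point of $\Gamma$ is a norm cluster point of $\{x_k\}$. In particular, $\{x_k\}$ does not converge weakly.*

*Proof.* *Construction.* For $j\ge1$, apply Lemma 4.2 with $N_j=80\cdot5^j$, so that $\delta_j=5^{-j}$. Denote the resulting objects by $\psi_j,\mu_j,\omega_j$, and let $J_j,\xi_j,b_j$ represent the kernel. Let $Z_j$ and $Y_j$ be the spaces containing $\mu_j$ and $\xi_j$. Subtracting a constant from $b_j$ does not change the kernel, so we arrange that $-5\delta_j\le b_j\le-3\delta_j$.

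Let $\kappa_j\in(0,1]$ satisfy $\kappa_j\max\|\mu_j'\|\le\sqrt{\delta_j}$. These numbers will be chosen below. Put
$$X=\mathcal H\oplus\bigoplus_j(Z_j\oplus Y_j\oplus\mathbb R),\qquad Z=\bigoplus_jZ_j\cong\ell^2 .$$
Write $x^{(0)}\in\mathcal H$ and $x^{(j)}=(u_j,\xi,\beta)$ for the components of $x\in X$. Define $g(x)=(u_j)_j$ and
$$F(x)^{(0)}=Vx^{(0)},\qquad F(x)^{(j)}=\kappa_jx^{(j)}+(0,J_j\xi,\sqrt{\delta_j}).$$
Since $\sum\delta_j<\infty$, $F$ is a continuous affine operator. It is strictly monotone.

Let $y_j(t)\in X$ have the components
$$y_j(t)^{(0)}=\psi_j(t),\qquad y_j(t)^{(j)}=\big(\kappa_j\mu_j'(t),\ \xi_j(t),\ b_j(t)/\sqrt{\delta_j}\big),$$
all others being zero. We have $\|y_j(t)^{(j)}\|^2\le27\delta_j<6$. The compact curves $y_j([0,1])$ approach $\Gamma$ uniformly, so their union with $\Gamma$ is compact. Let $X_1$ be the closed convex hull of this union. It is compact as well.

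*Proof of* (i). For each $j$, an inequality $\|x^{(j)}\|\le C_j\langle\omega_j,u_j\rangle$ holds on the generating set, and hence on $X_1$. Thus $X_0\subset\mathcal H$. Since $F(0)$ is orthogonal to $\mathcal H$, the point $0=\chi_0$ is a solution. Remarks 2.1 and 2.2 give the remaining assertions.

*A test trajectory.* Fix $j$ and write $\kappa=\kappa_j$. Put
$$M^0=\sum_{i<j}\frac{5\sqrt{\delta_i}}{\kappa_i}\,\omega_i,\qquad M(t)=M^0+\frac{\mu_j(t)}\kappa .$$
Consider the continuous linear functional
$$L_t(x)=\langle F(y_j(t)),x\rangle+\langle M(t),g(x)\rangle-\kappa\langle y_j(t)^{(j)},x^{(j)}\rangle .$$
By (4.4), $L_t(y_j(s))\ge L_t(y_j(t))$ for all $s$. By (4.5), $L_t(y_j(t))\le2\delta_j+b_j(t)\le-\delta_j$. Since $V$ preserves nonnegativity, the other generating points satisfy the following bounds:

* $L_t\ge0$ on $\Gamma$;
* $L_t(y_i(s))\ge b_i(s)+5\delta_i\ge0$ for $i<j$;
* $L_t(y_i(s))\ge-5\delta_i\ge-\delta_j$ for $i>j$.

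Hence $y_j(t)$ minimizes $L_t$ on $X_1$. It follows that
$$\langle F(y_j(t)),x-y_j(t)\rangle+\langle M(t),g(x)-g(y_j(t))\rangle\ge-12\kappa,\quad\forall x\in X_1.\tag{4.6}$$
This holds whatever the values of $\kappa_i$, $i>j$, may be.

*Proof of* (ii). Consider an exact ALM sequence with $\|\lambda_0\|\le j$ and $\sup\rho_k\le j$. Put $h_k=\kappa^2\rho_k$, $t_0=0$ and $t_k=h_1+\dots+h_k$. As long as $t_k\le1$, define
$$e_k=\kappa(\lambda_k-M(t_k)),\qquad\sigma_k=\sigma(x_k,y_j(t_k)).$$
Adding (2.3) and (4.6) gives
$$\langle\lambda_k-M(t_k),\,g(x_k)-g(y_j(t_k))\rangle\le-\sigma_k+12\kappa .$$
Since $\lambda_k=\lambda_{k-1}+\rho_kg(x_k)$ and $g(y_j(t))=\kappa\mu_j'(t)$, we also have
$$e_k-e_{k-1}=\kappa\rho_k\big(g(x_k)-g(y_j(t_k))\big)+h_kr_k,\qquad\|r_k\|\le\varpi,$$
where $\varpi=\sup\{\|\mu_j'(t)-\mu_j'(s)\|:|t-s|\le j\kappa^2\}$. Taking the inner product with $e_k$ yields
$$\tfrac12\|e_k\|^2-\tfrac12\|e_{k-1}\|^2+h_k\sigma_k\le h_k(12\kappa+\varpi\|e_k\|).$$
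Let $B=\max_{t_k\le1}\|e_k\|$. After summation, both $B^2/2$ and $\sum_{0<t_k\le1}h_k\sigma_k$ are at most
$$\tfrac12\kappa^2(j+\|M^0\|)^2+12\kappa+\varpi B .$$
With $\kappa_1,\dots,\kappa_{j-1}$ fixed, it follows that $\sum_{0<t_k\le1}h_k\sigma_k\to0$ as $\kappa\to0$. This convergence is uniform over the sequences considered and over the later parameters.

The mesh of the grid $\{t_k\}$ is at most $j\kappa^2$. Also, $\psi_j=\chi_{i/N_j}$ on a fixed nondegenerate subinterval of $[\frac12,1]$. We can therefore choose $\kappa_j$, inductively in $j$, so small that the following holds. For every sequence as above and every $i\in\{1,\dots,N_j\}$, there is $k\ge j$ with
$$\psi_j(t_k)=\chi_{i/N_j}\qquad\text{and}\qquad\sigma(x_k,y_j(t_k))\le1/j .$$

Any sequence in (ii) satisfies $\|\lambda_0\|\le j$ and $\sup\rho_k\le j$ for all large $j$. Given $c\in[0,1]$, choose $i_j/N_j\to c$. We obtain indices $k_j\to\infty$ and points $\bar y_j\to\chi_c$ with $\sigma(x_{k_j},\bar y_j)\to0$. Compactness and strict monotonicity imply $x_{k_j}\to\chi_c$. ∎

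**Theorem 4.2.** *For a real Hilbert space $Z$, the following statements are equivalent.*

(i) *$Z$ is finite dimensional.*

(ii) *For all data as in Section 2 with constraint space $Z$, $X_1$ compact, $X_0\ne\emptyset$ and $f$ strictly monotone, every exact ALM sequence with $\rho_k\equiv1$ has primal iterates converging to the solution of* (EP).

*Proof.* The problems in (ii) are solvable by [2], and they satisfy (SM) by Remark 2.2. Thus Theorem 3.1 shows that (i) implies (ii). If $Z$ is infinite dimensional, it contains an isometric copy of $\ell^2$. Theorem 4.1 and Proposition 2.1 then show that (ii) fails. ∎

**Remark 4.1.** (i) Unlike the theory in [6, 13], Theorem 3.1 needs no multiplier. Unlike [7], it needs neither safeguards nor growing penalties. Unlike [1], it does not require the problem to come from minimization. It does require (SM), and it gives no rate of convergence. We make no claim for general monotone problems or for general moving constraint sets $S(x)$.

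(ii) The monotonicity relation (3.3) is an inexact form of Rockafellar's observation [13]. The incoming and outgoing waves $w_\pm$ in Lemma 4.1 are borrowed from scattering theory [8]. The last step of Theorem 4.1 is the usual comparison of an implicit scheme with a monotone flow, in the spirit of [3].
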